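\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of Unified Global and Local Convergence\\ for the Modified Line Search SQP Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Berahas, Bollapragada and Shi that their modified line search sequential quadratic programming method converges R-superlinearly from any starting point on equality constrained finite-sum problems. A potential function shows that the search directions tend to zero, and one inequality between consecutive directions then shows that all late steps have unit length. The proof needs no neighborhood of the solution and no case distinction on how often the modified line search is used. It requires fewer hypotheses than the original and yields a Q-quadratic rate. We also show that the same argument gives an R-superlinear rate when the estimates of the objective never become exact.
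\end{abstract}

\section{Introduction}

In this paper, we revisit the convergence theory of a line search sequential quadratic programming (SQP) method for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
with $f_i:\R^n\to\R$ and $c:\R^n\to\R^m$ of class $C^2$. The constraints are evaluated exactly, while $f$ and its derivatives may be estimated by subsampling. The deterministic problem is the case $N=1$.

The method is due to Berahas, Bollapragada and Shi \cite{BBS}. If the search direction is no longer than a threshold $\gamma_k$ and the usual sufficient decrease test rejects the unit step, it adds curvature terms to the test and shrinks the threshold. Their main result \cite[Theorem 6.5]{BBS} states that the primal-dual iterates converge R-superlinearly to a stationary point, without assuming a good starting point or unit step sizes. Our goal is a simpler proof of this theorem.

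\subsection{Background and Related Work}

Line searches on the $\ell_1$ merit function make SQP methods globally convergent \cite{Han}, but they may reject the unit step arbitrarily close to a solution \cite{Maratos}. The method of \cite{BBS} is an alternative to older remedies such as the watchdog technique \cite{watchdog} and second-order corrections \cite{MaynePolak}.

The only earlier proof of the theorem that we know is the one in \cite{BBS}. It first develops a local theory, modeled on \cite{BBN}, with explicit neighborhoods of the solution. It then treats separately the runs that use the modified test finitely and infinitely often. The second case is handled by a simultaneous induction on four statements involving two auxiliary recursive sequences.

Our proof draws on several known ideas. Lemma~\ref{lem.model} condenses standard estimates for the merit parameter \cite{BCN}, \cite[Section 2.4]{BCRZ}. The Taylor expansion in Lemma~\ref{lem.step} is that of \cite[Lemma 6.4]{BBS}, and the principle that the directions eventually shrink faster than the threshold is stated in \cite[Remark 4.3]{BBS}. Geometrically shrinking thresholds were used to globalize Newton-type methods in \cite{Polak,GLL}, and line searches with summable relaxations appear in \cite{LiFukushima}. Comparing consecutive Newton steps is the approach of the Newton--Mysovskikh theorem \cite[Section 12.4]{OR}. For unit steps, the expansion in Lemma~\ref{lem.next} is familiar from the study of primal convergence rates; see \cite{FIS} and the proof of \cite[Lemma 4.2]{WWH}. These references are given for credit only: we prove every estimate that we use.

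\subsection{Summary of Contributions}
\begin{itemize}
\item We observe that the merit function plus a multiple of $\gamma_k^2$ decreases at every late iteration, whichever test is used. Thus the whole sequence of directions tends to zero before any local analysis begins. The local theory, the two cases and the four-part induction are then replaced by Lemma~\ref{lem.next} and the single line \eqref{eq.chain}.
\item The resulting Theorem~\ref{thm.main} contains \cite[Theorem 6.5]{BBS}. The rate is Q-quadratic, and the sample sizes need only tend to $N$. The error bound assumed in \cite{BBS} is needed neither for convergence nor for the rate.
\item We use the fact that integer sample sizes tending to $N$ eventually equal $N$. Theorem~\ref{thm.inexact} shows that the argument does not depend on this fact.
\end{itemize}

\subsection{Paper Organization}
Sections~\ref{sec.assumptions} and~\ref{sec.method} recall the assumptions and the method. The entire proof of the main theorem is in Section~\ref{sec.analysis}. Section~\ref{sec.inexact} contains the extension to persistent errors, and Section~\ref{sec.final} closes the paper.

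\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The Lagrangian is $\Lag(w)=f(x)+y^Tc(x)$, where $w=(x,y)$, and $W(x,y)=\nabla^2_{xx}\Lag(x,y)$. A point $w$ is \emph{stationary} if $\nabla\Lag(w)=(\nabla_x\Lag(x,y),c(x))$ vanishes. At the iterate $w_k=(x_k,y_k)$ we put
\[
g_k=\nabla f(x_k),\quad H_k=\nabla^2f(x_k),\quad c_k=c(x_k),\quad J_k=\nabla c(x_k)^T,\quad W_k=W(x_k,y_k).
\]
Averaging $f_i(\cdot)$, $\nabla f_i(x_k)$ and $\nabla^2f_i(x_k)$ over subsets $S_k^f,S_k^g,S_k^H\subseteq\{1,\dots,N\}$ gives the estimates $\bar f_k(\cdot)$, $\bar g_k$ and $\bar H_k$, and we set $\bar W_k=W_k-H_k+\bar H_k$. Directions, step sizes and merit parameters are always the computed ones and carry no bar.

All statements concern one infinite run of the method, with any fixed realization of the samples. Constants, including those in $O(\cdot)$, may depend on the run but not on $k$ or on the trial step size $\alpha$. We say that $w_k\to w$ \emph{R-superlinearly} if $\|w_k-w\|\le\xi_k$ for a positive sequence with $\xi_{k+1}/\xi_k\to0$, and \emph{Q-quadratically} if $\|w_{k+1}-w\|=O(\|w_k-w\|^2)$ for large $k$.

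\section{General Assumptions and Preliminaries}\label{sec.assumptions}

Each assumption below is implied by the hypotheses of \cite[Theorem 6.5]{BBS}; Remark~\ref{rem.compare} gives the correspondence. The first concerns the problem functions along the primal search directions $d_k$.

\begin{assumption}\label{ass.functions}
The points $x_k$ and $x_k+d_k$ lie in an open convex set $\X$. On $\X$, we have $|f|\le\kappa_f$, $\|\nabla f\|\le\kappa_g$ and $\|c\|\le\kappa_c$, the matrix $\nabla c$ is bounded, and the first and second derivatives of $f$ and $c$ are Lipschitz continuous. Each $J_k$ has full row rank, and $\|(J_kJ_k^T)^{-1}J_k\|\le\kappa_{J^\dagger}$.
\end{assumption}

In particular, the second derivatives of $f$ and $c$ are bounded on $\X$. The next two assumptions concern the SQP matrices and the samples.

\begin{assumption}\label{ass.matrices}
There are $\kappa_W,\zeta,\Lambda>0$ such that, for every $k$, we have $\|\bar W_k\|\le\kappa_W$, $u^T\bar W_ku\ge\zeta\|u\|^2$ whenever $J_ku=0$, and $\|\bar M_k^{-1}\|\le\Lambda$, where
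\[
\bar M_k=\begin{bmatrix}\bar W_k&J_k^T\\J_k&0\end{bmatrix}.
\]
\end{assumption}

\begin{assumption}\label{ass.samples}
The sample sizes $|S_k^f|$, $|S_k^g|$ and $|S_k^H|$ tend to $N$.
\end{assumption}

The theorem in \cite{BBS} names its limit $w^*$ in advance, through the following error bound. We use it only to check that our limit is that point.

\begin{assumption}\label{ass.errorbound}
There are a stationary point $w^*$ and $\kappa_d,\mu_M>0$ such that $\frac{\mu_M}{2}\|w_k-w^*\|\le\|\nabla\Lag(w_k)\|$ whenever the primal SQP direction at $w_k$, formed with exact derivatives, has norm at most $\kappa_d$.
\end{assumption}

\section{The Modified Line Search SQP Method}\label{sec.method}

In this section, we restate the finite-sum version of \cite[Algorithm 1]{BBS}. Its parameters $\eta,\sigma,\epsilon_\tau,\nu_\alpha,\nu_\gamma$ lie in $(0,1)$. The primal-dual direction $p_k=(d_k,\delta_k)$ solves
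\begin{equation}\label{eq.system}
\bar M_kp_k=-\begin{bmatrix}\bar g_k+J_k^Ty_k\\c_k\end{bmatrix}.
\end{equation}
The multipliers always take the full step $y_{k+1}=y_k+\delta_k$, so \eqref{eq.system} can be written as
\begin{equation}\label{eq.rows}
\bar W_kd_k+J_k^Ty_{k+1}=-\bar g_k,\qquad J_kd_k=-c_k.
\end{equation}
With $s_k=\bar g_k^Td_k+\max\{d_k^T\bar W_kd_k,0\}$, the merit parameter is
\begin{equation}\label{eq.tau}
\tau_k=\begin{cases}\tau_{k-1}&\text{if }\tau_{k-1}s_k\le(1-\sigma)\|c_k\|_1,\\
(1-\epsilon_\tau)(1-\sigma)\|c_k\|_1/s_k&\text{otherwise.}\end{cases}
\end{equation}
The estimated merit function, the model reduction and the curvature term are
\begin{gather*}
\bar\phi_k(x)=\tau_k\bar f_k(x)+\|c(x)\|_1,\qquad \Delta l_k=\|c_k\|_1-\tau_k\bar g_k^Td_k,\\
q_k=\tfrac12\tau_kd_k^T\bar H_kd_k+\tfrac12\sum_{i=1}^m|d_k^T\nabla^2c_i(x_k)d_k|.
\end{gather*}
(Both $\bar H_k$ and $H_k$ occur in this term in \cite{BBS}; our proofs cover either choice.) The classical and modified tests for a step size $\alpha$ are
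\begin{align}
\bar\phi_k(x_k+\alpha d_k)&\le\bar\phi_k(x_k)-\eta\alpha\Delta l_k+\epsilon_{A_k},\label{eq.classical}\\
\bar\phi_k(x_k+\alpha d_k)&\le\bar\phi_k(x_k)-\eta\alpha\Delta l_k+\epsilon_{A_k}+\alpha^2q_k.\label{eq.modified}
\end{align}
The relaxation term is
\begin{equation}\label{eq.relax}
\epsilon_{A_k}=\tau_k(D_k\epsilon_{g_k}+2\epsilon_{f_k}),\qquad
D_k=\kappa_{J^\dagger}\kappa_c+\zeta^{-1}(\kappa_g+\epsilon_{g_k}+\kappa_W\kappa_{J^\dagger}\kappa_c),
\end{equation}
where the sampling error bounds $\epsilon_{f_k}$ and $\epsilon_{g_k}$ are fixed multiples of $N-|S_k^f|$ and $N-|S_k^g|$. In Algorithm~\ref{alg}, the two branches of the original that use \eqref{eq.classical} are written as one.

\begin{algorithm}[ht]
\caption{Modified Line Search SQP \cite{BBS}}\label{alg}
\begin{algorithmic}[1]
\Require $w_0\in\R^{n+m}$, $\tau_{-1}>0$, $\gamma_0>0$.
\For{$k=0,1,2,\dots$}
\State Choose the samples, and obtain $p_k$ from \eqref{eq.system} and $\tau_k$ from \eqref{eq.tau}.
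\If{$\|d_k\|\le\gamma_k$ and \eqref{eq.classical} fails for $\alpha=1$}
\State Let $\alpha_k$ be the largest $\alpha\in\{1,\nu_\alpha,\nu_\alpha^2,\dots\}$ satisfying \eqref{eq.modified}, and let $\gamma_{k+1}=\nu_\gamma\gamma_k$.
\Else
\State Let $\alpha_k$ be the largest $\alpha\in\{1,\nu_\alpha,\nu_\alpha^2,\dots\}$ satisfying \eqref{eq.classical}, and let $\gamma_{k+1}=\gamma_k$.
\EndIf
\State Let $w_{k+1}=(x_k+\alpha_kd_k,\ y_k+\delta_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of the Modified Line Search SQP Method}\label{sec.analysis}

Throughout this section, Assumptions~\ref{ass.functions}--\ref{ass.samples} are in force. Since sample sizes are integers, they eventually equal $N$. Hence
\begin{equation}\label{eq.exact}
\bar f_k=f,\quad\bar g_k=g_k,\quad\bar H_k=H_k,\quad\epsilon_{A_k}=0\qquad\text{for all large }k.
\end{equation}
In particular, $\{\bar g_k\}$ is bounded. This is all that the first lemma needs from \eqref{eq.exact}.

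\begin{lemma}\label{lem.model}
The sequences $\{y_k\}$ and $\{p_k\}$ are bounded, and $\tau_k$ equals a constant $\tau>0$ for all large $k$. Moreover, there is $\kappa_l>0$ such that $\Delta l_k\ge\kappa_l\|d_k\|^2$ for all $k$.
\end{lemma}

\begin{proof}
By \eqref{eq.rows}, $(d_k,y_{k+1})=-\bar M_k^{-1}(\bar g_k,c_k)$ is bounded, and hence so is $\delta_k=y_{k+1}-y_k$. Write $d_k=u_k+v_k$ with $v_k=-J_k^T(J_kJ_k^T)^{-1}c_k$. Then $J_ku_k=0$, $\|v_k\|\le\kappa_{J^\dagger}\|c_k\|$, and $u_k$ is bounded. Therefore, for some constant $\kappa>\sup_k\|y_k\|_\infty$,
\begin{equation}\label{eq.curvature}
d_k^T(\bar W_k-\zeta I)d_k=u_k^T(\bar W_k-\zeta I)u_k+v_k^T(\bar W_k-\zeta I)(u_k+d_k)\ge-\kappa\|c_k\|_1.
\end{equation}
By \eqref{eq.rows} we also have $\bar g_k^Td_k+d_k^T\bar W_kd_k=c_k^Ty_{k+1}$, so
\[
s_k=c_k^Ty_{k+1}+\max\{0,-d_k^T\bar W_kd_k\}\le2\kappa\|c_k\|_1.
\]
Thus, whenever the second case of \eqref{eq.tau} occurs,
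\[
(1-\epsilon_\tau)(1-\sigma)/(2\kappa)\le\tau_k<(1-\epsilon_\tau)\tau_{k-1}.
\]
So it occurs finitely often, and $\tau_k$ decreases to a final value $\tau>0$. In both cases $\tau_ks_k\le(1-\sigma)\|c_k\|_1$, that is, $\Delta l_k\ge\tau_k\max\{d_k^T\bar W_kd_k,0\}+\sigma\|c_k\|_1$. With \eqref{eq.curvature}, this gives
\[
\zeta\|d_k\|^2\le d_k^T\bar W_kd_k+\kappa\|c_k\|_1\le(1/\tau+\kappa/\sigma)\Delta l_k.\qedhere
\]
\end{proof}

For large $k$, both tests therefore involve the fixed function $\phi=\tau f+\|c\|_1$. One Taylor expansion gives all that we need to know about them.

\begin{lemma}\label{lem.step}
There are $\kappa_q,\alpha_{\min},\varepsilon>0$ such that, for all large $k$, we have $|q_k|\le\kappa_q\|d_k\|^2$ and $\alpha_k\ge\alpha_{\min}$, and $\alpha_k=1$ if $\|d_k\|\le\min\{\gamma_k,\varepsilon\}$.
\end{lemma}

\begin{proof}
Let $\alpha\in(0,1]$. Expand $f$ and each $c_i$ to second order at $x_k$, and use $c_k+\alpha J_kd_k=(1-\alpha)c_k$. The second derivatives are Lipschitz continuous and bounded, so for some $\kappa_q>0$,
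\begin{equation}\label{eq.taylor}
\phi(x_k+\alpha d_k)-\phi(x_k)\le-\alpha\Delta l_k+\alpha^2q_k+\kappa_q\alpha^3\|d_k\|^3,\qquad|q_k|\le\kappa_q\|d_k\|^2.
\end{equation}
Put $\varepsilon=(1-\eta)\kappa_l/\kappa_q$, so that $(1-\eta)\Delta l_k\ge\varepsilon\kappa_q\|d_k\|^2$. Then \eqref{eq.modified} holds if $\alpha^2\|d_k\|\le\varepsilon$, and \eqref{eq.classical} holds if $\alpha+\alpha^2\|d_k\|\le\varepsilon$. Both hold for $\alpha\le a:=\min\{1,\varepsilon/(1+\sup_j\|d_j\|)\}$, and so $\alpha_k\ge\nu_\alpha a$. If $\|d_k\|\le\min\{\gamma_k,\varepsilon\}$, then either \eqref{eq.classical} accepts $\alpha=1$, or the method turns to \eqref{eq.modified}, which does.
\end{proof}

The next lemma is the main step. The modified test may let $\phi$ increase, but by no more than a fixed multiple of the accompanying decrease in $\gamma_k^2$.

\begin{lemma}\label{lem.potential}
The primal directions satisfy $d_k\to0$.
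\end{lemma}

\begin{proof}
Let $\kappa_\gamma=\kappa_q/(1-\nu_\gamma^2)$ and $V_k=\phi(x_k)+\kappa_\gamma\gamma_k^2$, and let $k$ be large. If iteration $k$ uses \eqref{eq.modified}, then $\|d_k\|\le\gamma_k$ and $\gamma_{k+1}=\nu_\gamma\gamma_k$, so
\[
\alpha_k^2q_k\le\kappa_q\gamma_k^2=\kappa_\gamma(\gamma_k^2-\gamma_{k+1}^2).
\]
Hence, whichever test is used,
\begin{equation}\label{eq.descent}
V_{k+1}\le V_k-\eta\alpha_k\Delta l_k\le V_k-\eta\alpha_{\min}\kappa_l\|d_k\|^2.
\end{equation}
Since $V_k\ge-\tau\kappa_f$, it follows that $\sum_k\|d_k\|^2<\infty$.
\end{proof}

The last lemma bounds each direction in terms of the previous one, for any step size.

\begin{lemma}\label{lem.next}
There is $\kappa_p>0$ such that, for all large $k$,
\[
\|p_{k+1}\|\le\Lambda\|\nabla\Lag(w_{k+1})\|\le\kappa_p\,(1-\alpha_k+\|p_k\|)\,\|d_k\|.
\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq.system} and \eqref{eq.exact}. By \eqref{eq.rows}, $\nabla_x\Lag(x_k,y_{k+1})=-W_kd_k$ and $c_k=-J_kd_k$. Since $y_{k+1}$ is bounded, expanding in $x$ gives
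\begin{align*}
\nabla_x\Lag(x_{k+1},y_{k+1})&=-W_kd_k+\alpha_kW(x_k,y_{k+1})d_k+O(\|d_k\|^2),\\
c_{k+1}&=-J_kd_k+\alpha_kJ_kd_k+O(\|d_k\|^2).
\end{align*}
The second inequality follows, because $W(x_k,y_{k+1})=W_k+O(\|\delta_k\|)$ and $W_k,J_k$ are bounded.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm.main}
Under Assumptions~\ref{ass.functions}--\ref{ass.samples}, Algorithm~\ref{alg} takes $\alpha_k=1$ for all large $k$, and $w_k$ converges Q-quadratically, hence R-superlinearly, to a stationary point $w_\infty$. If Assumption~\ref{ass.errorbound} also holds, then $w_\infty=w^*$.
\end{theorem}

\begin{proof}
Since $d_k\to0$ and $p_k$ is bounded, Lemma~\ref{lem.next} gives $\nabla\Lag(w_k)\to0$ and $p_k\to0$. So $\|p_k\|\le\min\{\varepsilon,\nu_\gamma/\kappa_p\}$ for all large $k$. If $k$ is large and $\|d_k\|\le\gamma_k$, then $\alpha_k=1$ by Lemma~\ref{lem.step}, and Lemma~\ref{lem.next} gives
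\begin{equation}\label{eq.chain}
\|d_{k+1}\|\le\|p_{k+1}\|\le\kappa_p\|p_k\|\,\|d_k\|\le\nu_\gamma\gamma_k\le\gamma_{k+1}.
\end{equation}
The inequality $\|d_k\|\le\gamma_k$ holds infinitely often, for otherwise $\gamma_k$ would eventually be a positive constant below $\|d_k\|$, contradicting $d_k\to0$. By \eqref{eq.chain}, it holds for all large $k$. Thus, for all large $k$,
\[
\alpha_k=1,\qquad w_{k+1}=w_k+p_k,\qquad\|p_{k+1}\|\le\kappa_p\|p_k\|^2\le\tfrac13\|p_k\|.
\]
Hence $w_k$ has a limit $w_\infty$, which is stationary by continuity. Let $r_k=\|w_k-w_\infty\|$. Summing a geometric series gives $r_{k+1}\le\frac32\|p_{k+1}\|\le\frac12\|p_k\|$. Therefore $r_k\ge\|p_k\|-r_{k+1}\ge\frac12\|p_k\|$, and
\[
r_{k+1}\le\tfrac32\kappa_p\|p_k\|^2\le6\kappa_pr_k^2.
\]
For a large $K$ with $6\kappa_pr_K\le\frac12$, this yields $6\kappa_pr_k\le2^{-2^{k-K}}$ for $k\ge K$, an R-superlinear bound.

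Finally, for large $k$ the direction $d_k$ is the exact one and $\|d_k\|\le\kappa_d$. Assumption~\ref{ass.errorbound} then gives $\|w_k-w^*\|\le2\mu_M^{-1}\|\nabla\Lag(w_k)\|\to0$.
\end{proof}

\begin{remark}\label{rem.compare}
We compare Theorem~\ref{thm.main} with \cite[Theorem 6.5]{BBS}.
\begin{itemize}
\item \textbf{Hypotheses.} Assumptions~\ref{ass.functions}, \ref{ass.matrices} and~\ref{ass.errorbound} are contained in Assumptions 3.1, 4.4 and 5.1 of \cite{BBS}, respectively. Conditions (i) and (ii) there say that $N-|S_k^f|$ and $N-|S_k^g|$ are summable, and condition (v) includes $|S_k^H|\to N$. These imply Assumption~\ref{ass.samples}, so the original theorem follows in full. Conditions (iii) and (iv), the rest of (v), and Assumptions 3.2 and 3.4 of \cite{BBS} play no part in our proof.
\item \textbf{Condition (v).} As printed, it also asks $|S_k^H|$ to increase strictly at every late iteration, which bounded integers cannot do. We impose no monotonicity, so the natural reading, in which the growth stops at $N$, is covered.
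\item \textbf{The dual step.} The original proof deduces that $w_k$ is near $w^*$ from the smallness of $d_k$, using a bound $\|\delta_k\|\le\mathrm{const}\cdot\|d_k\|$ \cite[Lemma 5.4]{BBS}. That bound can fail. For $\min\frac12(z_1^2+z_2^2)$ subject to $z_1=0$, started at the origin with multiplier $1$, one finds $d_0=0$ and $\delta_0=-1$. Lemma~\ref{lem.next} avoids this difficulty by letting $d_k$ control the residual at the \emph{next} iterate.
\end{itemize}
\end{remark}

\section{Inexact Estimates}\label{sec.inexact}

In this section, which is not needed for Theorem~\ref{thm.main}, we show that the argument works without \eqref{eq.exact}. Let $\bar f_k$, $\bar g_k$ and the symmetric matrix $\bar H_k$ be any estimates with
\begin{equation}\label{eq.errors}
\sup_{x\in\X}|\bar f_k(x)-f(x)|\le\epsilon_{f_k},\qquad\|\bar g_k-g_k\|\le\epsilon_{g_k},\qquad\|\bar H_k-H_k\|\le\epsilon_{H_k},
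\end{equation}
and use these bounds in \eqref{eq.relax}.

\begin{theorem}\label{thm.inexact}
Let Assumptions~\ref{ass.functions} and~\ref{ass.matrices} and the bounds \eqref{eq.errors} hold, with $\sum_k\epsilon_{f_k}<\infty$, $\epsilon_{g_k}^{1/k}\to0$ and $\epsilon_{H_k}\to0$. Then $\alpha_k=1$ for all large $k$, and $w_k$ converges R-superlinearly to a stationary point $w_\infty$. If Assumption~\ref{ass.errorbound} also holds, then $w_\infty=w^*$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem.model} applies unchanged. We follow the errors through the remaining steps.

\emph{Step sizes.} Multiplying the first equation of \eqref{eq.rows} by $u_k^T$ gives $\zeta\|u_k\|^2\le-u_k^T(\bar g_k+\bar W_kv_k)$, so $\|d_k\|\le\|v_k\|+\|u_k\|\le D_k$. Replacing $f$ and $g_k$ by their estimates in the expansion \eqref{eq.taylor} therefore costs at most $\epsilon_{A_k}$, and replacing $H_k$ costs at most $\frac12\tau_k\alpha^2\epsilon_{H_k}\|d_k\|^2$. With a larger $\kappa_q$, we have $|q_k|\le\kappa_q\|d_k\|^2$ and
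\begin{equation}\label{eq.taylor2}
\bar\phi_k(x_k+\alpha d_k)-\bar\phi_k(x_k)\le-\alpha\Delta l_k+\alpha^2q_k+\epsilon_{A_k}+\kappa_q\alpha^2(\|d_k\|+\epsilon_{H_k})\|d_k\|^2.
\end{equation}
So \eqref{eq.modified} holds if $\alpha(\|d_k\|+\epsilon_{H_k})\le\varepsilon$, and \eqref{eq.classical} holds if $\alpha(1+\|d_k\|+\epsilon_{H_k})\le\varepsilon$, where again $\varepsilon=(1-\eta)\kappa_l/\kappa_q$. Since $\epsilon_{H_k}\to0$, Lemma~\ref{lem.step} holds with $\varepsilon/2$ in place of $\varepsilon$.

\emph{Directions.} The upper bounds in \eqref{eq.descent} gain the summable term $\epsilon_{A_k}+2\tau\epsilon_{f_k}$, so still $d_k\to0$. In the proof of Lemma~\ref{lem.next}, we now have $\|p_{k+1}\|\le\Lambda(\|\nabla\Lag(w_{k+1})\|+\epsilon_{g_{k+1}})$ and $\nabla_x\Lag(x_k,y_{k+1})=-W_kd_k+O(\epsilon_{H_k}\|d_k\|+\epsilon_{g_k})$. The same expansion gives $\nabla\Lag(w_k)\to0$ and, with a larger $\kappa_p$,
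\begin{equation}\label{eq.next2}
\|p_{k+1}\|\le\kappa_p(1-\alpha_k+\|p_k\|+\epsilon_{H_k})\|d_k\|+e_k,\qquad e_k:=\kappa_p(\epsilon_{g_k}+\epsilon_{g_{k+1}}).
\end{equation}
Here $e_k=o(\rho^k)$ for every $\rho>0$. In particular, $p_k\to0$.

\emph{Unit steps.} Since $\gamma_k\ge\nu_\gamma^k\gamma_0$, we have $e_k=o(\gamma_k)$. If $k$ is large and $\|d_k\|\le\gamma_k$, then $\alpha_k=1$ and
\[
\|d_{k+1}\|\le\kappa_p(\|p_k\|+\epsilon_{H_k})\gamma_k+e_k\le\nu_\gamma\gamma_k\le\gamma_{k+1}.
\]
As before, $\|d_k\|\le\gamma_k$ holds infinitely often, and so $\alpha_k=1$ for all large $k$.

\emph{Rate.} Fix $\rho\in(0,1)$. By \eqref{eq.next2}, $b_k=\rho^{-k}\|p_k\|$ satisfies $b_{k+1}\le\frac12b_k+1$ for large $k$, and is thus bounded. Hence $w_k$ converges to a stationary point $w_\infty$, and $r_k=\|w_k-w_\infty\|=O(\rho^k)$. As $\rho$ is arbitrary, $\theta_k=1/k+\sup_{j\ge k}r_j^{1/j}$ decreases to zero. Then $\xi_k=\theta_k^k$ satisfies $r_k\le\xi_k$ and $\xi_{k+1}/\xi_k\le\theta_{k+1}\to0$.

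Finally, the exact SQP matrix is $\bar M_k+o(1)$, so its inverse is bounded for large $k$ and the exact direction tends to zero. Assumption~\ref{ass.errorbound} then gives $w_k\to w^*$.
\end{proof}

\begin{remark}
The uniform weights on a sample $S$ and on $\{1,\dots,N\}$ differ by $2(N-|S|)/N$ in the $\ell_1$ norm. Under the assumptions of \cite{BBS}, the $f_i$ and their first two derivatives are bounded on $\X$, so \eqref{eq.errors} holds with multiples of $N-|S_k^f|$, $N-|S_k^g|$ and $N-|S_k^H|$. Conditions (i), (iv) and (v) of \cite[Theorem 6.5]{BBS} then give the three decay conditions above. Thus Theorem~\ref{thm.inexact} also implies the original theorem, without using integrality. Moreover, \eqref{eq.taylor2} holds at every iteration and $\Delta l_k>0$ unless $d_k=0$, so each backtracking search is finite.
\end{remark}

\section{Final Remarks}\label{sec.final}

The geometric reduction of the threshold $\gamma_k$ accounts for both phases of the method. It is fast enough that the total increase permitted by the modified test is finite, which gives global convergence. It is slow enough that the Newton directions eventually stay below the threshold, which gives unit steps and the fast rate. Proving these two facts in this order removes the need for a separate local theory.

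\end{document}
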